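\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Estimation of the stationary density for Hawkes-diffusion systems: a short proof by occupation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the kernel estimator of the stationary density of $(X,\lambda)$, where $X$ is a diffusion whose jumps are driven by an exponential Hawkes process with intensity $\lambda$. Amorino, Dion-Blanc, Gloter and Lemler obtained its rates of convergence by means of a Girsanov transformation, exponential moments of Hawkes processes and Gaussian heat kernel bounds. We give a short proof that uses none of these. The variance is controlled by the mean time spent in a small box, and this time is bounded by counting the visits of $\lambda$ to an interval and applying It\^o's formula once. The same argument works at the baseline of the intensity and above it, and it removes the factors $\log T$ and $T^\varepsilon$ from the known rates.
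\end{abstract}

\section{Introduction}

This paper concerns the Hawkes-diffusion system
\begin{align}
\mathrm dX_t&=b(X_t)\dd t+\sigma(X_t)\dd W_t+a(X_{t-})\dd N_t,\label{eq:X}\\
\lambda_t&=\xi+(\lambda_0-\xi)e^{-\beta t}+\int_{(0,t)}\alpha e^{-\beta(t-u)}\dd N_u,\label{eq:lambda}
\end{align}
in which $N$ is a Hawkes process \cite{Haw} with intensity $\lambda$ and $W$ is an independent Brownian motion. A stationary path of $Z=(X,\lambda)$ is observed on $[0,T]$, and its invariant density $\pi$ is to be estimated at a point $(x^*,y^*)$.

The main result of Amorino, Dion-Blanc, Gloter and Lemler \cite[Propositions 3.4, 3.5 and Corollary 3.7]{ADGL} is that, when $\pi$ has H\"older regularity $(\beta_1,\beta_2)$, a kernel estimator has mean squared error of order at most
\begin{equation}\label{eq:old}
T^{-\frac{2\beta_2}{2\beta_2+1}}\log T\quad\text{if }y^*=\xi,
\qquad
T^{-\frac{4\beta_2}{4\beta_2+1}+\varepsilon}\quad\text{if }y^*>\xi .
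\end{equation}
The difficulty lies in the variance, which they treat by bounding a covariance at each fixed lag. For $y^*>\xi$, they expand over the number of jumps and change measure to make $N$ a Poisson process. They then control the likelihood ratio with two auxiliary intensities and a non-stationary extension of the exponential moment bound of \cite{Leb}. The diffusion is handled by the heat kernel estimates of \cite{MPZ}, and the case $y^*=\xi$ by a separate computation.

\paragraph{Related works.}
We know of no proof of \eqref{eq:old} other than that of \cite{ADGL}, from which we keep the idea of conditioning on $N$ to separate the two coordinates. Exponential ergodicity of $Z$ is due to Dion, Lemler and L\"ocherbach \cite{DLL}. Variance bounds of the same shape as ours were found for hypoelliptic diffusions by Delattre, Gloter and Yoshida \cite{DGY}, using transition density estimates.

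Fast rates under continuous observation go back to Castellana and Leadbetter \cite{CL}. Dexheimer, Strauch and Trottner \cite[Proposition 2.1 and Lemma 2.3]{DST} derive them by combining a bounded transition density with locally uniform convergence in total variation. Our process has no transition density, since $\lambda$ is deterministic until the first jump, and Lemma \ref{L:var} is a time-integrated version of their argument. Counting the passages of a piecewise deterministic process by its jumps is familiar from work on Rice's formula, see Borovkov and Last \cite{BL}. Lemma \ref{L:diff} is the classical computation behind Tanaka's formula.

\paragraph{Our contribution.}
We integrate over the lag before taking expectations. The law of $\lambda_s$ at a fixed time is then no longer needed. All that matters is the mean time that $Z$ spends, during $[0,1]$, in a box of half-widths $h_1,h_2$ around $(x^*,y^*)$. Three facts bound this time.
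\begin{enumerate}
\item The mean number of visits of $\lambda$ to $[y^*-h_2,y^*+h_2]$ is bounded, because each new visit requires a jump made at bounded intensity.
\item A visit lasts at most $\delta$, where $\delta=1$ if $y^*=\xi$, and $\delta$ is of order $h_2$ if $y^*>\xi$, because $\lambda$ then crosses the interval at positive speed.
\item During a visit $X$ does not jump, so it spends a mean time $O(h_1\sqrt\delta)$ within $h_1$ of $x^*$.
\end{enumerate}
The resulting variance is $O(\sqrt\delta/(Th_2))$. This gives \eqref{eq:old} without the logarithm and with $\varepsilon=0$ (Theorem \ref{th:main}). No result of \cite{ADGL} is used.

\paragraph{Outline of the paper.}
Section \ref{sec:model} gives the assumptions and Section \ref{sec:estim} the statistical results. Section \ref{sec:prob} states the probabilistic lemmas. The new proof is Section \ref{sec:proofs}. Section \ref{sec:tech} contains the two standard ingredients, namely the bias bound and ergodicity, and a short proof of the change-of-measure estimate of \cite{ADGL}, which we do not otherwise need.

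\section{Model and assumptions}\label{sec:model}

The state space is $S=\R\times[\xi,\infty)$. We write $\E_z$ for the expectation when $Z_0=z$, and $(P_t)$ for the Markov semigroup of $Z$. For each starting point, $N$ and $W$ are independent. The jump times of $N$ are $T_1<T_2<\cdots$, and $T_0=0$. The intensity is left-continuous, hence predictable. On each interval $(T_j,T_{j+1}]$ it is non-increasing and solves
\begin{equation}\label{eq:flow}
\dot\lambda_s=-\beta(\lambda_s-\xi).
\end{equation}

\begin{ass}\label{ass:hawkes}
$\xi>0$ and $0<\alpha<\beta$.
\end{ass}

\begin{ass}\label{ass:X}
The functions $b$ and $\sigma$ are Lipschitz, $a$ is measurable, $a$ and $\sigma$ are bounded, and $\sigma^2>0$ everywhere. There are $d,r>0$ such that $xb(x)\le-dx^2$ for $|x|>r$.
\end{ass}

Both assumptions are in force throughout. They are those of \cite{ADGL} with less smoothness, apart from two boundary values. The value $\alpha=0$ is excluded there by the existence of a density. The drift condition is printed there with $d\ge0$, but the ergodicity deduced from it requires $d>0$: for $a=b=0$ and $\sigma=1$ there is no invariant probability. Remark \ref{rk:mixing} covers the reading in which $d=0$ is allowed and mixing is taken as a hypothesis.

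Write $\|\mu\|_{TV}=\sup_{|g|\le1}|\mu(g)|$.

\begin{prop}\label{prop:erg}
The process $Z$ has a unique invariant probability $\pi$, and for every compact $Q\subset S$,
\begin{equation}\label{eq:erg}
C_Q:=\sup_{z\in Q}\sum_{k=0}^\infty\|P_k(z,\cdot)-\pi\|_{TV}<\infty .
\end{equation}
\end{prop}

This is a weak form of the exponential ergodicity that \cite{ADGL} takes from \cite{DLL}. Since \cite{DLL} assumes $\inf\sigma^2>0$, we include a proof in Section \ref{sec:tech}.

As in \cite{ADGL}, we suppose that $\pi$ has a density on $\R^2$, also denoted by $\pi$. The symbols $\E$, $\Var$ and $\Cov$ refer to the stationary process. Constants $C$ may change from line to line. They never depend on $T$ or on the bandwidths.

\section{Estimator of the invariant density}\label{sec:estim}

\subsection{Kernel estimator}

Let $K$ be bounded and supported in $[-1,1]$, with $\int K=1$, and put $\mathbb K_h=h^{-1}K(\cdot/h)$. Fix $(x^*,y^*)\in S$. For $h_1,h_2\in(0,1]$, the estimator is
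\[
\w\pi_{h_1,h_2}(x^*,y^*)=\frac1T\int_0^T\mathbb K_{h_1}(x^*-X_t)\,\mathbb K_{h_2}(y^*-\lambda_t)\dd t .
\]

\subsection{Rate of convergence}

\begin{ass}\label{ass:reg}
Let $\beta_1,\beta_2>0$, and let $p_i$ be the largest integer strictly below $\beta_i$. For $i=1,2$, the derivative $\partial_i^{p_i}\pi$ exists on $\R^2$ and is $(\beta_i-p_i)$-H\"older in the $i$-th variable, uniformly in the other one. Moreover $\int u^jK(u)\dd u=0$ for $1\le j\le\max(p_1,p_2)$.
\end{ass}

The bias obeys the usual bound.

\begin{prop}\label{prop:bias}
Under Assumption \ref{ass:reg}, the density $\pi$ is bounded and
\[
\big|\E[\w\pi_{h_1,h_2}(x^*,y^*)]-\pi(x^*,y^*)\big|\le C\big(h_1^{\beta_1}+h_2^{\beta_2}\big).
\]
\end{prop}

The next statement sharpens Propositions 3.4 and 3.5 of \cite{ADGL}, which carry the additional factors $|\log(h_1h_2)|$ and $(h_1h_2)^{-\varepsilon}$. Local boundedness of $\pi$ is used in their proofs too.

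\begin{prop}\label{prop:var}
If $\pi$ is locally bounded, then for all $T>0$ and $h_1,h_2\in(0,1]$,
\[
\Var\big(\w\pi_{h_1,h_2}(x^*,y^*)\big)\le\frac CT\times
\begin{cases}
h_2^{-1},&y^*=\xi,\\
\min\big(h_2^{-1/2},\,h_1^{-1}\big),&y^*>\xi.
\end{cases}
\]
\end{prop}

Together they give the main theorem, which contains \cite[Corollary 3.7]{ADGL}.

\begin{theo}\label{th:main}
Grant Assumptions \ref{ass:hawkes}, \ref{ass:X} and \ref{ass:reg}. Let $T\ge1$. Take $h_2=T^{-1/(2\beta_2+1)}$ if $y^*=\xi$, and $h_2=T^{-2/(4\beta_2+1)}$ if $y^*>\xi$. Then, for every $h_1\in(0,1]$,
\[
\E\Big[\big(\w\pi_{h_1,h_2}(x^*,y^*)-\pi(x^*,y^*)\big)^2\Big]\le Ch_1^{2\beta_1}+
\begin{cases}
C\,T^{-\frac{2\beta_2}{2\beta_2+1}},&y^*=\xi,\\[2pt]
C\,T^{-\frac{4\beta_2}{4\beta_2+1}},&y^*>\xi.
\end{cases}
\]
The first term is absorbed by the second as soon as $h_1\le h_2^{\beta_2/\beta_1}$.
\end{theo}

\subsection{Comments}

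\paragraph{On the role of $\beta_1$.}
For $y^*>\xi$, one may instead take $h_1=T^{-1/(2\beta_1+1)}$ and $h_2\le h_1^{\beta_1/\beta_2}$. The variance bound $C/(Th_1)$ then gives the rate $T^{-2\beta_1/(2\beta_1+1)}$, which is faster when $\beta_1>2\beta_2$. The same two regimes appear in \cite[Theorem 1]{DGY}. We prove no lower bound.

\paragraph{On the unknown intensity.}
We do not revisit the plug-in estimator of \cite[Section 4]{ADGL}. Its analysis relies on the present case only through the bias and variance bounds, so Propositions \ref{prop:bias} and \ref{prop:var} can be substituted there.

\subsection{The invariant density of the intensity}

Let $\pi_\lambda$ be the stationary density of $\lambda$, and let $\w\pi_{h_2}(y^*)=T^{-1}\int_0^T\mathbb K_{h_2}(y^*-\lambda_t)\dd t$. The same proof sharpens \cite[Proposition 3.8]{ADGL}, and gives an exactly parametric variance above the baseline.

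\begin{coro}\label{coro:lambda}
If $\pi_\lambda$ is locally bounded, then $\Var(\w\pi_{h_2}(y^*))$ is at most $C/(Th_2)$ for $y^*=\xi$, and at most $C/T$ for $y^*>\xi$.
\end{coro}

\section{Probabilistic results}\label{sec:prob}

The first lemma reduces a variance to a mean occupation time. For a bounded measurable function $f$ on $S$, set
\[
M(f)=\sup_{z\in S}\E_z\int_0^1|f(Z_s)|\dd s .
\]

\begin{lemme}\label{L:var}
If $f$ vanishes outside a compact set $Q\subset S$, then for all $T>0$,
\[
\Var\Big(\frac1T\int_0^Tf(Z_t)\dd t\Big)\le\frac{2C_Q}{T}\,\pi(|f|)\,M(f).
\]
\end{lemme}

Put $I=[x^*-h_1,x^*+h_1]$ and $J=[y^*-h_2,y^*+h_2]$. The second lemma concerns the diffusion without jumps, $\mathrm dY_t=b(Y_t)\dd t+\sigma(Y_t)\dd W_t$.

\begin{lemme}\label{L:diff}
For all $t\in(0,1]$,
\[
\sup_{x\in\R}\E_x\int_0^t\one_I(Y_s)\dd s\le Ch_1\sqrt t .
\]
\end{lemme}

The third lemma takes the place of the change of measure. Define
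\[
\delta=\begin{cases}1,&y^*=\xi,\\ \min(1,\kappa h_2),&y^*>\xi,\end{cases}
\qquad\text{where }\kappa=\frac{2+4/\beta}{y^*-\xi}.
\]

\begin{lemme}\label{L:box}
Uniformly in $z\in S$,
\[
\E_z\int_0^1\one_J(\lambda_s)\dd s\le C\delta,
\qquad
\E_z\int_0^1\one_{I\times J}(Z_s)\dd s\le Ch_1\sqrt\delta .
\]
\end{lemme}

The central tool of \cite{ADGL}, their Theorem 5.1, is thus not needed for the rates. Since it is also of interest in itself, we show in Section \ref{sec:tech} that it has a short proof, and that its factor $e^{\varepsilon s}$ can be dropped.

\begin{prop}\label{prop:gir}
Let $f_1\ge0$ be non-increasing on $(0,\infty)$, and let $\ell>0$. For $q\ge1$, let $f_2^{(q)}:\R_+^q\to[0,1]$ be measurable. Suppose that, when its other arguments are fixed, $f_2^{(q)}$ vanishes for its last argument outside some interval of length $\ell$. Then for all $s\ge0$ and $y\ge\xi$,
\[
\sum_{q\ge1}\E\Big[f_1(s-T_q)\,f_2^{(q)}(T_q-T_1,\dots,T_2-T_1,T_1)\,\one_{\{N_s=q\}}\,\Big|\,\lambda_0=y\Big]\le C(y)\int_0^\ell f_1 ,
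\]
where $C(y)$ depends only on $y,\xi,\alpha,\beta$ and is locally bounded in $y$.
\end{prop}

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{L:var}}
\begin{proof}
Let $u_t=\int_0^t(P_sf-\pi(f))\dd s$. By stationarity and the Markov property,
\[
\Var\Big(\int_0^Tf(Z_t)\dd t\Big)=2\int_0^T\!\!\int_0^t\Cov\big(f(Z_0),f(Z_s)\big)\dd s\dd t=2\int_0^T\pi(fu_t)\dd t .
\]
Cutting $[0,t]$ at the integers gives
\begin{equation}\label{eq:blocks}
u_t=\sum_{0\le k<t}\big(P_kg_k-\pi(g_k)\big),\qquad g_k=\int_0^{\min(1,t-k)}P_sf\dd s .
\end{equation}
Since $|g_k|\le M(f)$ on $S$, \eqref{eq:erg} shows that $|u_t|\le C_QM(f)$ on $Q$. Hence $|\pi(fu_t)|\le C_Q\,\pi(|f|)\,M(f)$.
\end{proof}

\subsection{Proof of Lemma \ref{L:diff}}
\begin{proof}
By the strong Markov property at the hitting time of $I$, we may assume $x\in I$. Then $|x-x^*|\le1$, so the standard moment bound for Lipschitz coefficients gives $\E_x|Y_s-x|\le C\sqrt s$, and therefore $\E_x|b(Y_s)|\le C$, for $s\le1$.

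The function $\varphi(u)=\sqrt{h_1^2+(u-x^*)^2}$ satisfies $|\varphi'|\le1$ and $\varphi''=h_1^2/\varphi^3\ge\one_I/(3h_1)$. Let $\sigma_*^2>0$ be the minimum of $\sigma^2$ on $[x^*-1,x^*+1]$. As $\sigma\varphi'$ is bounded, It\^o's formula yields
\begin{align*}
\frac{\sigma_*^2}{6h_1}\,\E_x\int_0^t\one_I(Y_s)\dd s
&\le\frac12\,\E_x\int_0^t(\sigma^2\varphi'')(Y_s)\dd s\\
&=\E_x[\varphi(Y_t)-\varphi(x)]-\E_x\int_0^t(b\varphi')(Y_s)\dd s\le C\sqrt t .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma \ref{L:box}}
\begin{proof}
For $j\ge0$, let
\[
A_j=\{s\in(T_j,T_{j+1}]:\ s\le1,\ \lambda_s\in J\}.
\]
Each $A_j$ is an interval, since $\lambda$ is monotone between jumps. Call the non-empty ones \emph{visits}, and let $\nu$ be their number.

\emph{Number of visits.} If $A_j$ is a visit, then $\lambda_{T_{j+1}}\le y^*+1$, because $\lambda$ does not increase on $(T_j,T_{j+1}]$. If it is not the last visit, then also $T_{j+1}\le1$. Since $N$ has intensity $\lambda$,
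\[
\E_z\nu\le1+\E_z\int_0^1\one_{\{\lambda_s\le y^*+1\}}\dd N_s
=1+\E_z\int_0^1\one_{\{\lambda_s\le y^*+1\}}\lambda_s\dd s\le y^*+2 .
\]

\emph{Length of a visit.} Every visit has length at most $\delta$. This is clear if $\delta=1$. Otherwise $y^*>\xi$ and $h_2<(y^*-\xi)/2$. By \eqref{eq:flow}, $\lambda$ then decreases through $J$ at speed at least $\beta(y^*-\xi)/2$, which takes a time at most $4h_2/(\beta(y^*-\xi))\le\delta$. This proves the first inequality.

\emph{Time spent in $I$ during a visit.} Condition on the whole path of $N$. The visits become deterministic intervals, and $W$ remains a Brownian motion. Inside a visit with left endpoint $u$, the process $X$ solves the equation without jumps, started from $X_u$, and $X_u$ is independent of the increments of $W$ after $u$. Lemma \ref{L:diff} therefore gives $\E_z\big[\int_{A_j}\one_I(X_s)\dd s\mid N\big]\le Ch_1\sqrt\delta$. Summing over the visits,
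\[
\E_z\int_0^1\one_{I\times J}(Z_s)\dd s\le Ch_1\sqrt\delta\;\E_z\nu\le Ch_1\sqrt\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:var} and Theorem \ref{th:main}}
\begin{proof}
Let $f(x,y)=\mathbb K_{h_1}(x^*-x)\mathbb K_{h_2}(y^*-y)$, so that $|f|\le C(h_1h_2)^{-1}\one_{I\times J}$. The box $I\times J$ lies in a compact set independent of the bandwidths, on which $\pi$ is bounded. Hence $\pi(|f|)\le C$, and Lemmas \ref{L:var} and \ref{L:box} give
\[
\Var\big(\w\pi_{h_1,h_2}(x^*,y^*)\big)\le\frac CT\,M(f)\le\frac CT\,\frac{\min(h_1\sqrt\delta,\ \delta)}{h_1h_2}.
\]
With $\delta=1$ for $y^*=\xi$, and $\delta\le\kappa h_2$ for $y^*>\xi$, this is Proposition \ref{prop:var}.

Under Assumption \ref{ass:reg}, Proposition \ref{prop:bias} shows that $\pi$ is bounded, and the mean squared error is at most
\[
C\Big(h_1^{2\beta_1}+h_2^{2\beta_2}+\frac1{Th_2^{\gamma}}\Big),
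\]
where $\gamma=1$ for $y^*=\xi$ and $\gamma=1/2$ for $y^*>\xi$. The bandwidth of Theorem \ref{th:main} is $h_2=T^{-1/(2\beta_2+\gamma)}$. It makes each of the last two terms equal to $T^{-2\beta_2/(2\beta_2+\gamma)}$, which is the stated rate.
\end{proof}

\begin{rem}\label{rk:mixing}
The drift condition entered only through \eqref{eq:erg}. Suppose that one assumes instead only the mixing inequality used in \cite{ADGL}, namely $\|P_tg-\pi(g)\|_{L^1(\pi)}\le Ce^{-\rho t}\|g\|_\infty$. For the function $f$ above, the $k$-th term of \eqref{eq:blocks} then contributes at most $CM(f)\min\big(1,(h_1h_2)^{-1}e^{-\rho k}\big)$ to $|\pi(fu_t)|$. Summing over $k$ gives Proposition \ref{prop:var} with an extra factor $1+|\log(h_1h_2)|$. This still implies both variance bounds of \cite{ADGL}, and hence \eqref{eq:old}.
\end{rem}

\subsection{Proof of Corollary \ref{coro:lambda}}
\begin{proof}
The process $\lambda$ is itself Markov and inherits \eqref{eq:erg} by projection, so Lemma \ref{L:var} holds for it. For $f=\mathbb K_{h_2}(y^*-\cdot)$ we have $\pi_\lambda(|f|)\le C$, and $M(f)\le C\delta/h_2$ by Lemma \ref{L:box}.
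\end{proof}

\section{Proof of technical results}\label{sec:tech}

\subsection{Proof of Proposition \ref{prop:bias}}
\begin{proof}
The argument is classical, see \cite[Section 1.2]{Tsy}. If $g:\R\to\R$ has a $p_i$-th derivative that is $(\beta_i-p_i)$-H\"older with constant $L$, then Taylor's formula and the vanishing moments of $K$ give $\|\mathbb K_h*g-g\|_\infty\le L\|K\|_1h^{\beta_i}$. Applying this to each variable of $\pi$ in turn,
\[
\|(\mathbb K_{h_1}\otimes\mathbb K_{h_2})*\pi-\pi\|_\infty\le C\big(h_1^{\beta_1}+h_2^{\beta_2}\big).
\]
By stationarity, the value of the convolution at $(x^*,y^*)$ is the mean of the estimator. Taking $h_1=h_2=1$ also gives $\pi\le\|K\|_\infty^2+C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:erg}}

As in \cite{DLL}, we combine a Lyapunov function with a minorization produced by a jump. We use two classical results.
\begin{itemize}
\item \emph{Harris' theorem} \cite[Theorem 1.2]{HM}. Let $P$ be a Markov kernel, and let $V\ge0$ satisfy $PV\le V/2+\Gamma$ with $\Gamma>0$. Suppose that the measures $P(z,\cdot)$ with $V(z)\le5\Gamma$ all dominate one non-zero measure. Then $P$ has a unique invariant probability $\pi$, and $\|P^n(z,\cdot)-\pi\|_{TV}\le C(1+V(z))\theta^n$ for some $\theta<1$.
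\item A regular one-dimensional diffusion has a positive, jointly continuous transition density with respect to its speed measure \cite[Section 4.11]{IM}, \cite[Section II.1]{BS}. In particular, the law of $Y_1$ dominates a positive multiple of Lebesgue measure on $[0,1]$, uniformly for $Y_0$ in a compact set.
\end{itemize}

\begin{proof}
Let $v(x)=\sqrt{1+x^2}$ and $V(x,y)=v(x)+my$, with $m=(1+\|a\|_\infty)/(\beta-\alpha)$. The generator of $Z$ maps $V$ to
\[
bv'+\tfrac12\sigma^2v''-m\beta(y-\xi)+y\big[v(x+a(x))-v(x)+m\alpha\big]\le C-d\,v(x)-y\le c(\Gamma-V)
\]
for some $c,\Gamma>0$. It\^o's formula, localization and Fatou's lemma give $P_tV\le e^{-ct}V+\Gamma$.

Put $\eta=\alpha(e^{-\beta}-e^{-2\beta})/2$. Fix $t\ge2$ so large that $e^{-ct}\le1/2$ and $(y-\xi)e^{-\beta t}\le\eta$ on the compact set $\{V\le5\Gamma\}$. Start from a point $(x,y)$ of this set. Consider the event that $N$ has exactly one jump in $[0,t]$, at a time $t-s$ with $s\in(1,2)$. On this event, $s$ has a sub-probability density at least $\xi e^{-(y+\alpha)t}$, and
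\[
\lambda_t=\xi+(y-\xi)e^{-\beta t}+\alpha e^{-\beta s}.
\]
This function of $s$ is monotone and $\alpha\beta$-Lipschitz, and its range contains the fixed interval $U=(\xi+\alpha e^{-\beta}-\eta,\ \xi+\alpha e^{-\beta})$.

Given such a path of $N$, the second moment of $X_{t-1}$ is bounded uniformly in $x$ and $s$, because $b,\sigma$ are Lipschitz and $a$ is bounded. So $X_{t-1}$ lies in a fixed compact set with conditional probability at least $1/2$, and $X$ moves like $Y$ on $[t-1,t]$. It follows that $P_t((x,y),\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $[0,1]\times U$.

Harris' theorem now applies to $P_t$. Each $\pi P_u$ is also $P_t$-invariant, hence equal to $\pi$. Finally $\|P_u(z,\cdot)-\pi\|_{TV}$ is non-increasing in $u$, so its geometric decay along multiples of $t$ gives \eqref{eq:erg}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gir}}
\begin{proof}
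We shift time by $T_1$, as in \cite{ADGL}, but we compare with another Hawkes process rather than with a Poisson process. Let $\mathbb H_y$ be the law of $N$ when $\lambda_0=y$. By the cluster representation \cite{HO}, $N$ is a union of independent clusters whose ancestors form a Poisson process of rate $\xi+(y-\xi)e^{-\beta u}$. Raising $\lambda_0$ from $y'$ to $y''$ adds an independent set of ancestors, which is empty with probability $e^{-(y''-y')/\beta}$. Hence
\[
\mathbb H_{y'}\le e^{(y''-y')/\beta}\,\mathbb H_{y''},\qquad\xi\le y'\le y''.
\]
The density of $T_1$ is at most $ye^{-\xi t}$. Given $T_1$, the process $\wt N=N_{T_1+\cdot}-1$ has law $\mathbb H_{y'}$ for some $y'\in[\xi+\alpha,y+\alpha]$. The law of $(T_1,\wt N)$ is therefore dominated by the product measure
\[
ye^{(y-\xi)/\beta}\;e^{-\xi t}\dd t\otimes\mathbb H_{y+\alpha}.
\]
Write $\wt T_j=T_{j+1}-T_1$. Then $N_s=q$ if and only if $s-\wt T_q<T_1\le s-\wt T_{q-1}$. Fix $\wt N$ and integrate the $q$-th term against $e^{-\xi t}\dd t$. Since $f_1$ is non-increasing and $f_2^{(q)}$ confines $t$ to an interval of length $\ell$, the result is at most
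\[
\one_{\{\wt T_{q-1}\le s\}}\,e^{-\xi(s-\wt T_q)^+}\int_0^\ell f_1 .
\]
Summed over $q$, the factors in front of the integral equal $1+\int_0^se^{-\xi(s-u)}\dd\wt N_u$. Under $\mathbb H_{y+\alpha}$ this has mean at most $1+\xi^{-1}\sup_u\mu(u)$, where $\mu(u)$ is the mean intensity at time $u$. By \eqref{eq:lambda}, $\mu'=\beta\xi-(\beta-\alpha)\mu$, so $\mu\le\max\big(y+\alpha,\ \beta\xi/(\beta-\alpha)\big)$.
\end{proof}

\end{document}
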